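# Doubly Exponential Minimal Models and Exact Planning in Partially Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case cost of model minimization for explicitly represented partially observable Markov decision processes (POMDPs). The minimal model of a POMDP merges those reachable beliefs that predict the same observations and rewards. When this model has a finite number $N$ of states, it can be built and solved in time polynomial in $N$ and the input length. We show that $N$ can be finite and yet doubly exponential, which matches a known upper bound for weighted automata. We then show that exact discounted planning for POMDPs with finite minimal models is 2-EXPTIME-complete, even with two actions and three observations. Without any unproven assumption, every deterministic exact algorithm needs time $N^{\Omega(1)}$ in the worst case, and optimal controllers can need $N^{\Omega(1)}$ nodes. For exact solutions, minimizing first and solving afterward is therefore worst-case optimal up to a polynomial.

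## Introduction

A compact description of a planning problem stands for a much larger state-transition model. Dean and Givan (1997) proposed to solve such problems in two stages: merge the states that behave alike, then apply a standard method to the reduced model. They argued that several published algorithms do essentially this work without saying so. Their proposal leaves two questions. How large can the minimal model be, and can some other method solve the problem for much less than the cost of building it?

These questions are particularly natural for POMDPs. Dean and Givan suggest minimizing the hidden states, but the result is another POMDP, and exact infinite-horizon planning for POMDPs is undecidable (Madani, Hanks, & Condon 2003). To obtain an ordinary Markov decision process (MDP), one has to minimize the *beliefs*. The POMDPs whose beliefs reduce to a finite model are those on which this two-stage method can be carried out exactly.

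Familiar examples suggest that such a model should be at most exponentially large. Deterministic POMDPs have at most exponentially many beliefs (Bonet 2009). Finite monoids of rational matrices, a closely related object, have at most exponentially many elements (Ait El Manssour *et al.* 2026).

In this paper, we show that the truth is a full exponential higher. The normalization in Bayes' rule lets a POMDP divide by any of exponentially many primes. A single posterior odds ratio can therefore hold exponentially many bits, as a sum of fractions with distinct prime denominators. We show how to rewrite and check such a sum indefinitely, while the set of beliefs stays finite under *every* sequence of actions and observations. A small POMDP can thus supervise a game played on an exponentially long tape.

It follows that exact planning on this class is 2-EXPTIME-complete (Theorem 5). It also follows that a fixed power of the size of the minimal model is a worst-case lower bound on both the time to plan (Theorem 6) and the number of nodes in an optimal controller (Theorem 7). These bounds concern exact solutions only.

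## Minimal Models of POMDPs

A POMDP has finite sets $\mathcal Q$ of hidden states, $\mathcal A$ of actions and $\mathcal O$ of observations. For each $\sigma=(\alpha,o)$ in $\Sigma=\mathcal A\times\mathcal O$ there is a matrix $F_\sigma$. Its $(p,q)$ entry is the probability that action $\alpha$ in state $p$ leads to state $q$ and observation $o$. There are also a column vector of rewards $R_\alpha$ for each action, an initial distribution $b_0$, and a discount rate $0<\gamma<1$. All numbers are rational, all matrices are listed explicitly, and $L$ denotes the length of the input in bits.

For a history $w=\sigma_1\cdots\sigma_t$, let $F_w=F_{\sigma_1}\cdots F_{\sigma_t}$ and $x_w=b_0F_w$. The history is *possible* if $x_w\ne0$. Its *belief* is then $b_w=x_w/(x_w\mathbf 1)$, where $\mathbf 1$ is the all-ones column. By the beliefs of a POMDP we always mean these reachable ones.

A policy chooses actions, perhaps at random, as a function of the history. Its value is its expected discounted reward, and $V^*$ is the optimal value. Let $\pi(w)$ be the probability that policy $\pi$ chooses the actions of $w$ when given the observations of $w$. If every action has the same reward vector $R$, the value of $\pi$ is

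$$V_\pi=\sum_w\gamma^{|w|}\,\pi(w)\,x_wR. \tag{1}$$

**Definition 1** *A partition of the beliefs is* homogeneous *if any two beliefs $b,b'$ in the same block satisfy the following for every $\sigma=(\alpha,o)$:*

- *$bR_\alpha=b'R_\alpha$ and $bF_\sigma\mathbf 1=b'F_\sigma\mathbf 1$;*
- *if the latter probability is positive, the beliefs that follow $b$ and $b'$ after $\sigma$ lie in the same block.*

*The* minimal model *is the quotient by the coarsest homogeneous partition. We write $N$ for its number of states, which may be infinite.*

This is stochastic bisimulation on beliefs, with observations kept as transition labels (Castro, Panangaden, & Precup 2009). The labels let an agent track its current block. The coarsest partition has a standard linear description. Let $W$ be the span of all vectors $F_w\mathbf 1$ and $F_wR_\alpha$.

**Lemma 1** *The coarsest homogeneous partition exists. It places $b$ and $b'$ in the same block exactly when $by=b'y$ for all $y\in W$.*

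*Proof.* The space $W$ contains $R_\alpha$ and $F_\sigma\mathbf 1$, and $F_\sigma W\subseteq W$. Hence the stated partition is homogeneous. Conversely, if $b$ and $b'$ share a block of any homogeneous partition, induction on $|w|$ gives $bF_wy=b'F_wy$ for $y=\mathbf 1$ and $y=R_\alpha$. ∎

A *weighted automaton* is a row vector $x$, a matrix $G_\sigma$ for each letter, and a column vector $y$, all rational. It computes the function $w\mapsto xG_wy$. It is *deterministic* if $x$ and every matrix row have at most one nonzero entry. We use the following result of Benalioua, Lhote and Reynier (2024, Theorem 12 and Remark 10): in doubly exponential time, one can decide whether a weighted automaton has a deterministic equivalent, and construct one if it does.

The upper bounds we need follow from this result and standard methods.

**Theorem 1** *If $N$ is finite, then $N\le2^{2^{\mathrm{poly}(L)}}$. The minimal model, the exact value $V^*$, and an optimal controller with $N$ nodes can then be computed in time polynomial in $N$ and $L$.*

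*Proof.* Compute a basis of $W$ in polynomial time by closing the span of $\mathbf 1$ and the $R_\alpha$ under the matrices $F_\sigma$ (Tzeng 1992). Explore the possible histories breadth first, using Lemma 1 to keep one history per block. Each kept history has length less than $N$, so all numbers have polynomially many bits in $N$ and $L$.

Solve the quotient by linear programming (Puterman 1994). Its value function lifts to a bounded solution of the Bellman equation on beliefs, so it is optimal there. A controller that tracks the current block attains this value.

For the size bound, add letters $\#$ and $\#_\alpha$. Put $f(w\#)=x_w\mathbf 1$ and $f(w\#_\alpha)=x_wR_\alpha$ for $w\in\Sigma^*$, and let $f$ vanish on all other words. A weighted automaton with $|\mathcal Q|+1$ states computes $f$. The minimal model, with one extra final state, is a deterministic automaton for $f$. By the cited result, $f$ has a deterministic automaton of at most doubly exponential size.

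If two possible histories $w,w'$ reach the same state of that automaton, then $f(w\,\cdot)$ and $f(w'\,\cdot)$ are proportional. Dividing by $f(w\#)$ and $f(w'\#)$ shows that $b_w$ and $b_{w'}$ agree on $W$. Thus $N$ is at most the number of states of the automaton. ∎

In our constructions it is convenient to use integer weights in place of probabilities. Suppose we are given nonnegative integer matrices $G_{(\alpha,o)}$ and an initial state. Choose a power of two $Z$ that exceeds every row sum of every matrix $\sum_oG_{(\alpha,o)}$, and set $F_\sigma=G_\sigma/Z$. Give the remaining probability to a new observation *stop*. It leads to an absorbing state that has reward zero and always emits *stop*.

We call this POMDP the *completion* of the matrices. For histories without *stop*, it satisfies

$$x_w=Z^{-|w|}\,b_0G_w. \tag{2}$$

## Large Minimal Models

We rely on two elementary facts. The first says that one rational number can store a long sequence.

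**Lemma 2** *Let $p_1,\dots,p_m$ be distinct primes. Integers $c_i$ with $0\le c_i<p_i$ are determined by the sum $\sum_ic_i/p_i$.*

*Proof.* Suppose $\sum_i(c_i-c_i')/p_i=0$. Multiply by $p_1\cdots p_m$ and reduce modulo $p_i$ to obtain $c_i\equiv c'_i\pmod{p_i}$. ∎

By the prime number theorem, there are more than $2^k/k$ primes between $2^k$ and $2^{k+1}$ when $k$ is large enough.

We cannot form such a sum by repeatedly adding to one register. The addition could be repeated forever, which would produce infinitely many beliefs. Instead we use registers $u_0,\dots,u_{J-1}$, initially zero, and an operation that overwrites. The operation $\mathrm{PUSH}(j,\tau)$ performs the simultaneous assignments

$$u_j\leftarrow \tau+\sum_{l<j}u_l,\qquad u_l\leftarrow0\quad(l<j),$$

and leaves the higher registers unchanged. Let $\nu(i)$ be the exponent of the largest power of two dividing $i$.

**Lemma 3** *(a) After any sequence of pushes and resets to zero, $u_j$ is a sum of at most $2^j$ pushed terms.*

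*(b) Start from zero and make $m<2^J$ pushes, of which the $i$th uses $j=\nu(i)$. Then $\sum_ju_j$ is the sum of all $m$ terms, and $u_j=0$ whenever binary digit $j$ of $m$ is zero.*

*Proof.* Part (a) follows by induction from $1+\sum_{l<j}2^l=2^j$.

For (b), use induction on the number of pushes. Passing from $i-1$ to $i$ changes digit $\nu(i)$ from zero to one, clears the lower digits, and preserves the higher ones. So the $i$th push overwrites a register that holds zero, and both assertions are maintained. ∎

Part (a) gives finiteness under all behavior, and part (b) gives exponential capacity under orderly behavior.

**Theorem 2** *For every sufficiently large $k$ there is a POMDP with $O(k^2)$ hidden states, one action, $k+3$ observations and zero rewards that has finitely many beliefs and satisfies*

$$N\ge2^{2^k/k}.$$

*Its probabilities have $O(\log k)$ bits. The same holds with $k+2$ actions and two observations.*

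*Proof.* The letters are the digits $0,1$ and the symbols $[0],\dots,[k-1]$. There are *main* states $g,u_0,\dots,u_{k-1}$, of which $g$ is initial. Each main state $y$ has auxiliary states $(y,t,0)$ and $(y,t,1)$ for $1\le t\le k$.

A digit $\delta$ has the following transitions, for every $y$ and $1\le t<k$.

| From | To | Weight |
|---|---|---|
| $y$ | $(y,1,0)$ | $1$ |
| $y$ | $(y,1,1)$ | $2+\delta$ |
| $(y,t,0)$ | $(y,t+1,0)$ | $1$ |
| $(y,t,0)$ | $(y,t+1,1)$ | $\delta$ |
| $(y,t,1)$ | $(y,t+1,1)$ | $2$ |

Let $h$ be the integer with binary expansion $1\delta_1\cdots\delta_k$. After these $k$ digits, $(y,k,0)$ carries the original weight of $y$, and $(y,k,1)$ carries $h$ times that weight.

The letter $[j]$ has the following transitions, each of weight one:

- from $(g,k,1)$ to $g$, and from $(g,k,0)$ to $u_j$;
- from $(u_l,k,1)$ to $u_j$ for $l<j$;
- from $(u_l,k,1)$ to $u_l$ for $l>j$.

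There are no other transitions. Take the completion, with $Z=O(k)$. Treat the letters as observations for the first statement of the theorem, and as actions for the second.

Until *stop* occurs, a possible history consists of rounds, each made of $k$ digits and one letter $[j]$. A round multiplies the weight of $g$ by $h$. On the weights of the $u_l$ relative to that of $g$, it performs $\mathrm{PUSH}(j,1/h)$. By Lemma 3(a), only finitely many beliefs occur between rounds. Every other belief is the absorbing one or lies at most $k$ steps beyond one of these. So the set of beliefs is finite.

Fix $m=\lceil2^k/k\rceil<2^{k-1}$ primes between $2^k$ and $2^{k+1}$. For each subset $S$ of them, push the terms $1/p$, for $p\in S$, as in Lemma 3(b). The relative weights then sum to $U_S=\sum_{p\in S}1/p$, and $u_{k-1}$ has weight zero. The round $0^k[k-1]$ therefore overwrites nothing. By (2), its conditional probability is

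$$Z^{-(k+1)}\,\frac{2^k(1+U_S)+1}{1+U_S}=Z^{-(k+1)}\Big(2^k+\frac1{1+U_S}\Big).$$

By Lemma 2, these $2^m$ probabilities are distinct. By Lemma 1, the corresponding beliefs lie in distinct blocks. ∎

With $n$ hidden states, the bound is $2^{2^{\Omega(\sqrt n)}}$. Observations are essential to it.

**Theorem 3** *If a POMDP has only one observation and $N$ is finite, then $N\le2^{\mathrm{poly}(L)}$.*

*Proof.* We use the theorem of Ait El Manssour *et al.* (2026) that a finite monoid of rational matrices has at most $2^{\mathrm{poly}(\ell)}$ elements, where $\ell$ is the total bit length of its generators.

With one observation, $b_w=x_w$. Let $X$ be the span of the $x_w$, and let $X_0$ be the subspace of $X$ that annihilates $W$. The $F_\sigma$ induce linear maps on $X/X_0$, whose matrices can be computed in polynomial time. By Lemma 1, the $x_w$ have exactly $N$ images in this space. These images span the space and are mapped among themselves. Hence the induced maps generate a finite monoid. Each image is obtained from that of $b_0$ by an element of the monoid, so $N$ is at most its size. ∎

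## The Cost of Exact Planning

A large minimal model need not make planning hard. The POMDPs of Theorem 2 have no rewards at all. We now show that the stored information can be made to matter.

**Definition 2** *A* tape game *is specified by an integer $J$ in unary, an initial control word, and a Boolean circuit. The tape has $s=2J\cdot2^J$ bits, initially zero. The control word contains a head position, read modulo $s$.*

*In each step, nature announces a bit and the agent then chooses a bit. From these bits, the control word and the scanned bit, the circuit computes a new control word, a bit that replaces the scanned bit, and a loss bit. The agent* wins *if it has a strategy that keeps the loss bit zero forever.*

We assume that $J$ exceeds a suitable absolute constant. Call a POMDP *restricted* if it has two actions, three observations, rewards in $\{-1,0,1\}$, a single initial state, and finitely many beliefs.

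**Theorem 4** *From a tape game with description length $n$ and tape length $s$, one can construct in time polynomial in $n$ a restricted POMDP with at most $2^{8s+\mathrm{poly}(n)}$ beliefs. For every discount rate, $V^*=0$ if the agent wins the game, and $V^*<0$ otherwise.*

The agent will recite the whole tape before every move, and the belief will check the recitation. The next four subsections prove the theorem.

### Long Messages

We first group time steps into rounds. Call a function of $z\in\{0,1\}^T$ *simple* if it is written as a sum of products of literals $z_t$ and $1-z_t$, with nonnegative integer coefficients. A product of a constant number of simple functions can be expanded into a simple function in polynomial time.

**Lemma 4** *Let $M(z)$ be a $d\times d$ matrix of simple functions of $T\ge2$ bits. Let $x_0$ be a nonnegative integer row vector, and let $\rho\in\{-1,0,1\}^d$. In polynomial time one can construct a POMDP with actions $\{0,1\}$, observations $\{0,1,\mathit{stop}\}$ and a single initial state that has the following properties.*

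1. *Until* stop *occurs, time is divided into rounds of $T$ steps. In each round, the first $T-1$ observations are $0$. The first $T-1$ actions and the last observation form the round's* message *$z$.*
2. *After $t\ge1$ rounds with messages $z^1,\dots,z^t$, the vector $x_w$ is supported on $d$ main states, where it equals $Z^{-tT}x_0M(z^1)\cdots M(z^t)$.*
3. *The main states have rewards $\rho$ and occur only at the ends of rounds. All other states have reward zero.*

*Proof.* Collect terms to write

$$M(z)=\sum_i\Big(\prod_{t=1}^T\kappa_{i,t}(z_t)\Big)M_i,$$

where each $M_i$ is a nonnegative integer matrix and each $\kappa_{i,t}$ maps $\{0,1\}$ to $\{0,1\}$. Use an initial state, main states $l\le d$, and auxiliary states $(l,i,t)$ for $1\le t<T$.

Under action $\alpha$ and observation $0$, the transitions are:

- from $l$ to $(l',i,1)$, with weight $\kappa_{i,1}(\alpha)M_i[l,l']$;
- from the initial state to $(l',i,1)$, with weight $\kappa_{i,1}(\alpha)(x_0M_i)[l']$;
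- from $(l,i,t-1)$ to $(l,i,t)$, with weight $\kappa_{i,t}(\alpha)$, for $1<t<T$.

Under either action and observation $o\in\{0,1\}$, there is a transition from $(l,i,T-1)$ to $l$ with weight $\kappa_{i,T}(o)$. Summing over $i$, one round multiplies the weights by $M(z)$. Take the completion and apply (2). ∎

We refer to the last bit of a message as *nature's bit*.

### The Referee

Put $k=2J$ and $m=2^J$, and view the tape as $m$ words $C_1,\dots,C_m$ of $k$ bits each. Let $p_1<\dots<p_m$ be the first $m$ primes above $2^k$. All of them are below $2^{k+1}$. By Lemma 2, the tape is determined by

$$\Phi(C)=\sum_{i=1}^mC_i/p_i.$$

The *referee* is a deterministic process with $\mathrm{poly}(n)$ bits of memory. It stores the control word and some counters, but not the tape. In each round it receives a $k$-bit word $c$ and a move bit from the agent, together with nature's bit from the previous round. It outputs an instruction, an integer $h\in[2^k,2^{k+1})$, a $k$-bit word $c'$, and a loss bit.

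The referee simulates one step of the game by a *sweep*. It runs through $h=2^k,2^k+1,\dots,p_m$, one value per round, and counts the primes that it meets.

- If $h$ is composite, the instruction is *idle*.
- If $h=p_i$ and the head is in word $i$, the referee saves $h$, and the instruction is *idle*.
- If $h=p_i$ for any other $i$, it takes $c$ as the agent's claim for $C_i$. If this is the $r$th such round of the sweep, the instruction is *push* $\nu(r)$. Here $r\le2^J-1$.

The sweep ends with one further round, whose instruction is *commit*. In this round $h$ is the saved prime, and $c$ is the claim for the word under the head. The referee performs a step of the game on this word, using nature's bit and the agent's move bit. It outputs the updated word as $c'$, along with the game's loss bit. In all other rounds the loss bit is zero.

Primality is decidable in polynomial time (Agrawal, Kayal, & Saxena 2004). We can therefore construct, in polynomial time, a circuit of fan-in two for one round of the referee.

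A message $z$ lists a value for *every wire* of this circuit and ends with nature's new bit. The agent is free to list incorrect values. We read $c$, $c'$, $h$ and the instruction directly from the listed values, with $h$ given as $2^k$ plus a $k$-bit number. Instructions have binary codes of $O(\log J)$ bits, and unused codes mean *idle*. Every message thus specifies exactly one instruction and a positive $h$.

The *carried bits* are the referee's memory and nature's bit. For carried bit $i$, let $\mathrm{in}_i(z)$ be the value that $z$ lists for it as a circuit input. Let $\mathrm{out}_i(z)$ be the value that $z$ gives it for the next round.

### The Registers

We use registers $u_0,\dots,u_{J-1}$, $v$, $a$, $a'$ and $e$, and a pair $\beta_i,\bar\beta_i$ for each carried bit. Initially, each pair holds the starting value of its bit and the complement, with nature's bit starting at zero. All other registers start at zero.

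A message updates all registers simultaneously. Its instruction acts as follows.

- *Idle:* set $a$ and $a'$ to zero, and keep $v$ and the $u_j$.
- *Push $j$:* perform $\mathrm{PUSH}(j,c/h)$, set $a$ and $a'$ to zero, and keep $v$.
- *Commit:* set every $u_j$ to zero, and set

$$a\leftarrow v,\qquad a'\leftarrow\frac ch+\sum_ju_j,\qquad v\leftarrow\frac{c'}h+\sum_ju_j.$$

In every round we also set $\beta_i\leftarrow\mathrm{out}_i(z)$, $\bar\beta_i\leftarrow1-\mathrm{out}_i(z)$, and

$$e\leftarrow\mathrm{err}(z)+\mathrm{loss}(z)+\sum_i\Big(\beta_i\,(1-\mathrm{in}_i(z))+\bar\beta_i\,\mathrm{in}_i(z)\Big).$$

Here $\mathrm{err}(z)$ counts the gates whose listed output disagrees with their listed inputs, and $\mathrm{loss}(z)$ is the listed loss bit.

Write the registers as a row vector $\mathbf r$. Let $g$ be the product of all values of $h$ so far, initially one, and put $y=(g,\,g\mathbf r)$. Each update above is affine in $\mathbf r$, and its only division is by $h$. Since the new value of $g$ is $hg$, the update of $y$ is linear:

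$$y\leftarrow yK(z).$$

The functions $h$, $c$, $c'$, $\mathrm{err}$ and the indicator of each instruction are simple. So the entries of $K(z)$ are simple functions of polynomial size.

Apply Lemma 4 to the Kronecker square $M(z)=K(z)\otimes K(z)$, with $x_0$ equal to the initial value of $y\otimes y$. The main states are pairs of coordinates of $y$. Give reward $-1$ to $(a,a)$, $(a',a')$ and $(e,e)$, reward $1$ to $(a,a')$ and $(a',a)$, and reward zero to the others. Then

$$(y\otimes y)\,\rho=-g^2\big((a-a')^2+e^2\big). \tag{3}$$

This completes the construction.

### Correctness

We first count the beliefs, making no assumption about the agent's behavior. By Lemma 3(a), $u_j$ is always a sum of at most $2^j$ fractions with numerator in $[0,2^k)$ and denominator in $[2^k,2^{k+1})$. Each of $v$, $a$ and $a'$ is a sum of at most $2^J$ such fractions. This uses the fact that a commit computes $v$ without using its old value.

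A sum of at most $r$ such fractions has at most $2^{2kr}$ possible values, since zero is one of the fractions. These registers therefore have at most

$$2^{2k(2^J+3\cdot2^J)}=2^{8s}$$

joint values. The remaining registers have $2^{\mathrm{poly}(n)}$ joint values.

The registers determine the belief at the end of a round, because normalization removes $g$. Within a round, the belief is determined by the registers and fewer than $T$ further actions. Including the initial and absorbing beliefs, the total is at most $2^{8s+\mathrm{poly}(n)}$. In particular, the POMDP is restricted and has an optimal policy.

Call a sequence of messages *clean* if $a=a'$ and $e=0$ after each of them. Since $g$ is always positive, every sequence of messages is possible. By (1) and (3), every policy has value at most zero. Its value is zero exactly when every sequence of messages that it produces with positive probability is clean.

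The register $e$ stays zero exactly when the messages describe a true run of the referee in which the loss bit is never one. Consider such a run. Suppose that a sweep begins with all $u_j=0$ and $v=\Phi(C)$, where $C$ is the true tape. This holds for the first sweep.

Let $\widetilde C$ be the tape that the agent claims during the sweep. By Lemma 3(b), the commit sets

$$a=\Phi(C),\qquad a'=\Phi(\widetilde C).$$

By Lemma 2, these are equal exactly when $\widetilde C=C$. In that case the referee performs a correct step of the game. The commit also resets the $u_j$ and sets $v=\Phi(C')$, where $C'$ is the new tape. So the supposition holds again for the next sweep.

Thus clean play is precisely play that lists the wires correctly, recites the tape truthfully, and never loses the game. A winning strategy gives a policy of value zero.

Conversely, take a policy of value zero. Fix to zero those of nature's bits that the referee ignores, and at each history select an action that the policy takes with positive probability. This gives a strategy that avoids losing against every sequence of nature's remaining bits. Theorem 4 follows. ∎

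### Lower Bounds

We use the theorem of Chandra, Kozen and Stockmeyer (1981) that deterministic time $t(n)\ge n$ is contained in alternating space $O(\log t(n))$. We may take the alternating machine to have binary branching and one binary work tape, initially zero, and to halt on every branch.

Such a machine, together with its input, is a tape game. The control word holds the machine's state and head positions, and the input is built into the circuit. Existential states use the agent's bit, and universal states use nature's bit. Halting states loop, and rejecting states raise the loss bit. If the tape is long enough, the agent wins exactly when the machine accepts. The game can be constructed in time polynomial in $J$ and the length of the input.

**Theorem 5** *Given a POMDP and a rational $\theta$, deciding whether $N$ is finite and $V^*\ge\theta$ is 2-EXPTIME-complete. Hardness holds for restricted POMDPs, with $\theta=0$ and any fixed discount rate.*

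*Proof.* For membership, run the algorithm of Theorem 1, and reject if the number of blocks exceeds the bound given there. For hardness, note that every language in 2-EXPTIME has an alternating machine that uses space $2^{\mathrm{poly}(n)}$. Take $J$ polynomial in $n$ and apply Theorem 4. ∎

The count of beliefs in Theorem 4 yields a sharper statement, in terms of the minimal model itself. We measure time on multitape Turing machines.

**Theorem 6** *There is a constant $\eta>0$ such that the following holds for every fixed discount rate and every polynomial $q$. No deterministic algorithm running in time $N^\eta\,2^{q(L)}$ decides whether $V^*\ge0$ for all restricted POMDPs. Nor does such an algorithm find an optimal first action for all of them.*

*Proof.* By the time hierarchy theorem (Hartmanis & Stearns 1965), some language $\Lambda$ is decidable in time $O(2^{3\cdot2^n})$ but not in time $O(2^{2^n})$. Both $\Lambda$ and its complement have alternating machines that use at most $D2^n$ tape bits, for a constant $D$. Put $\eta=1/(64D)$.

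Given an input of sufficiently large length $n$, choose the least $J$ for which $s\ge D2^n$. Increasing $J$ by one multiplies $s$ by at most four, so $s\le4D2^n$. Theorem 4 gives a POMDP with $L=\mathrm{poly}(n)$ and

$$N\le2^{32D2^n+\mathrm{poly}(n)}.$$

The proposed decision algorithm would decide $\Lambda$ in time $2^{2^{n-1}+\mathrm{poly}(n)}$, a contradiction.

For the second statement, construct the POMDPs for both $\Lambda$ and its complement. Add a new initial state, of reward zero, whose two actions lead to their respective initial states. Exactly one action has value zero, and the other has negative value. An optimal first action therefore decides $\Lambda$. The combined POMDP is restricted and obeys the same bounds on $L$ and $N$. ∎

A *controller* has finitely many nodes. It chooses an action from its current node, and chooses its next node from the current node, the action and the observation. These choices, and the choice of initial node, may be random.

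**Theorem 7** *There are restricted POMDPs with arbitrarily large $L$ for which every optimal controller has at least $N^{1/9}$ nodes, and $N\ge2^{2^{L^{\Omega(1)}}}$.*

*Proof.* Consider the tape game that writes nature's bit, advances the head cyclically, and never raises the loss bit. Theorem 4 gives a POMDP with $L=\mathrm{poly}(J)$ and $V^*=0$. For large $J$, it has $N\le2^{9s}$.

Fix an optimal controller. Each of the $2^s$ tapes $C$ occurs with positive probability after $s$ sweeps. Choose a node $\mu_C$ that has positive probability jointly with such a history.

Suppose that $\mu_C=\mu_{C'}$. Continue from this node with all observations zero, along any sequence of controller choices of positive probability. The resulting messages can follow either history, so they must be clean after both. The tape they recite in the next sweep then equals both $C$ and $C'$.

The controller therefore has at least $2^s\ge N^{1/9}$ nodes. By Theorem 1, some optimal controller has $N$ nodes, so $N\ge2^s$ as well. ∎

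## Existing Results and Algorithms

### Weighted Automata

Bell and Smertnig (2023) proved that the existence of a deterministic equivalent is decidable. Jecker, Mazowiecki and Purser (2024) asked how large such an equivalent must be, and Benalioua, Lhote and Reynier (2024) gave the doubly exponential upper bound used above. A recent preprint decides existence in polynomial space (arXiv:2612.22120).

The matrices of Theorem 2 show that doubly exponential size is necessary for general weighted automata, even with weights in $\{0,1,2,3\}$. The function $f(w)=b_0G_w\mathbf 1$ has a deterministic automaton whose states are the finitely many normalized vectors. In any deterministic automaton for $f$, the ratio $f(ww')/f(w)$ depends only on $w'$ and the state reached by $w$. The proof of Theorem 2 exhibits at least $2^{2^k/k}$ such ratios for a single $w'$. We know of no earlier doubly exponential lower bound for this problem.

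### Planning Algorithms

Minimizing the hidden states, as Dean and Givan suggest, preserves the probabilities of histories and their expected rewards. It therefore leaves $N$ unchanged. Theorem 6 applies to any deterministic exact solver that uses this preprocessing step, whatever representation it uses afterward.

Exactness is essential. For a fixed discount rate, truncating the horizon approximates $V^*$ to within $\varepsilon$ in time $2^{\mathrm{poly}(L,\log(1/\varepsilon))}$, for every POMDP. Theorem 5 thus shows that, on POMDPs with finite minimal models, exact planning is strictly harder than computing the value to polynomially many bits of accuracy.

### Sources of the Construction

Several of our devices are familiar from other settings. Testing an equality through a squared difference is classical for probabilistic automata (Paz 1971). Having an untrusted player recite configurations to a small verifier appears in the work of Condon and Lipton (1989), and checking memory through a fingerprint in that of Blum *et al.* (1994). Sums of reciprocals serve as fingerprints in Haböck (2022). The push schedule is the binary-counter scheme of Bentley and Saxe (1980).

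The difficulty particular to our setting is finiteness. The fingerprints used in undecidability proofs take infinitely many values. Ours must distinguish all tapes, survive arbitrarily many updates, and still take only finitely many values when the agent cheats.

## Conclusion

For POMDPs with a finite minimal model, the size of that model determines the worst-case cost of exact planning up to a polynomial, and the size can be doubly exponential. In this setting, the two-stage method of Dean and Givan cannot be substantially improved.

We have not determined the exact complexity of recognizing that the minimal model is finite, nor whether $\sqrt n$ is the right top exponent in Theorem 2. We have also treated only explicit POMDPs. For factored ones, it is natural to ask whether the bounds rise by one further exponential.
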